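# Mean Squared Error of MRR1 using PRESS with a Cross Validated Bandwidth: An Example with a Sharp Kernel Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starnes (1999) bounds in probability the error of MRR1, a mixture of a parametric and a nonparametric fit, when PRESS chooses the mixing parameter. We show by example how far such bounds extend to mean squared error when PRESS also chooses the bandwidth, afresh after each deletion. The example has an equally spaced circular design, normal errors, a correct trigonometric model with nonconstant mean, and a local linear fit with kernel proportional to $(1-x^2)_+^\alpha$, $\alpha\ge1$. The bandwidth is $un^{-1/5}$, with $u$ on a grid of mesh $\eta_n\in[n^{-1},n^{-1/10}]$ in a fixed interval around its optimum. With the unconstrained PRESS mixing parameter, the squared error is $O_p(n^{-1})$, but its mean has exact order
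$$n^{-3/5}\left(\eta_n+n^{-1/(15-10\min(\alpha,5/4))}\right).$$
The parametric rate therefore holds in mean square if and only if $\alpha\ge5/4$ and $\eta_n=O(n^{-2/5})$. With the Epanechnikov kernel, none of these grids improves on the nonparametric rate $n^{-4/5}$. Truncating the mixing parameter, or freezing the bandwidth during deletion, restores the rate $n^{-1}$.

## Part 1. Asymptotic Results for MRR1 with a PRESS Selected Bandwidth

MRR1 estimates a mean function $\theta$ by $\hat\theta_\lambda=\lambda\hat f+(1-\lambda)\hat g$, where $\hat f$ is parametric and $\hat g$ is nonparametric. Let $\hat f^{(i)}$ and $\hat g^{(i)}$ be their predictions at $x_i$ when observation $i$ is withheld. The PRESS statistic of the mixture is minimized at $\hat\lambda^P$, where
$$1-\hat\lambda^P=\frac1D\sum_i(Y_i-\hat f^{(i)})(\hat g^{(i)}-\hat f^{(i)}),\qquad D=\sum_i(\hat g^{(i)}-\hat f^{(i)})^2. \tag{1}$$
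Put $\hat\lambda^P=1$ if $D=0$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|=n^{-1/2}|\cdot|$.

Let $\gamma_n$ be the convergence rate of $\hat g$. Theorem 3.B.2 of Starnes (1999, Part 3b) gives the error $O_p(\gamma_nn^{-1/4}+n^{-1/2}+\gamma_n^2)$ under a correct model. At $\gamma_n=n^{-2/5}$ this is the parametric rate. The derivation uses two deletion bounds based on Burman and Chaudhuri (1992):
$$\|\hat f^{(i)}-\hat f\|=O_p(n^{-1}),\qquad\|\hat g^{(i)}-\hat g\|=O_p(\gamma_n^2). \tag{2}$$
Its illustration is a local linear fit with the Epanechnikov kernel and a bandwidth fixed in advance.

Two natural improvements are to let the data choose the bandwidth and to bound the mean squared error. We determine exactly when both are possible in the following setting. These conditions replace the source's A1–A6, which are not assumed.

**B1.** The points $x_i=i/n$ lie on the circle $\mathbb R/\mathbb Z$, and $Y_i=\theta(x_i)+\epsilon_i$ with independent $N(0,\sigma^2)$ errors.

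**B2.** The fit $\hat f$ is least squares on the trigonometric polynomials up to a fixed degree, a space of dimension $p$. The mean is $\theta=\theta_0+\delta_n\psi$ with $0\le\delta_n\le\gamma_n=n^{-2/5}$. Here $\theta_0$ is a fixed nonconstant member of the model, and $\psi$ is a fixed trigonometric polynomial of unit norm orthogonal to it.

**B3.** The smoother is local linear, with kernel density $K(x)\propto(1-x^2)_+^\alpha$ for a fixed $\alpha\ge1$. Its bandwidth is $un^{-1/5}$, where $u\in\mathcal U=[a,b]\cap\eta_n\mathbb Z$ and $0\le\eta_n\le n^{-1/10}$. The value $\eta_n=0$ means $\mathcal U=[a,b]$. The fixed interval $[a,b]\subset(0,\infty)$ has in its interior the minimizer of
$$F(u)=\frac{\sigma^2}u\int K^2+\frac{u^4}4\Big(\int x^2K\Big)^2\int(\theta_0'')^2.$$

**B4.** Let $G_i(u)$ be the fit at $x_i$ without observation $i$. The estimate $\hat g$ uses the smallest minimizer $\hat u\in\mathcal U$ of $V(u)=\sum_i(Y_i-G_i(u))^2$. Deletion repeats the whole procedure. Thus $\hat g^{(i)}=G_i(\hat u_i)$, where $\hat u_i$ is the smallest minimizer of the same statistic, $V_i$, computed from the other $n-1$ observations.

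By scale equivariance we take $\sigma=1$. Put
$$k=n^{1/5},\qquad\beta=\min(\alpha-\tfrac12,\tfrac45),\qquad J_0=k^{-1/(2-2\beta)},\qquad J=\max(\eta_n,J_0).$$
Statements hold for all large $n$. Positive constants $c,C$ and powers $L$ of $\log n$ may change between occurrences. The appendix defines an event $\Omega$ with $P(\Omega^c)=O(n^{-r})$ for every $r$, and contains all proofs.

We split the numerator in (1) as $M(\hat u)+S$, where
$$M(u)=\sum_i(Y_i-\hat f^{(i)})(G_i(u)-\hat f^{(i)}),\qquad S=\sum_i(Y_i-\hat f^{(i)})(G_i(\hat u_i)-G_i(\hat u)).$$
The term $S$ is the effect of choosing the bandwidth again. Freezing the bandwidth gives the mixing parameter $\hat\lambda^F=1-M(\hat u)/D^F$, with $D^F=\sum_i(G_i(\hat u)-\hat f^{(i)})^2$.

**Lemma 1.** Under B1–B4, $E[M(\hat u)^2;\Omega]\le Ck(1+n\delta_n^2)$. On $\Omega$, the quantities $D$, $D^F$ and $|\hat g-\theta|^2$ have exact order $k$, and uniformly in real $\lambda$,
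$$|\hat\theta_\lambda-\theta|^2\asymp|\hat f-\theta|^2+k(1-\lambda)^2.$$

It remains to study $S$. For this we express $\hat u$ as a monotone function of one chi-square variable.

Let $\Pi$ project onto the Fourier frequencies $k/(8b)\le|l|\le k/(4b)$, and let $\nu\asymp k$ be its rank. Then $T=|\Pi\epsilon|^2$ is $\chi^2_\nu$. It is independent of the $\sigma$-field $\mathcal F$ generated by $(I-\Pi)\epsilon$ and $\Pi\epsilon/|\Pi\epsilon|$. The appendix shows that
$$V=\Phi_T,\qquad\Phi_t(u)=V^0(u)+t\,q(u),$$
where $V^0$ and $q$ are $\mathcal F$-measurable and $q$ is strictly increasing. The smallest minimizer $U(t)$ of $\Phi_t$ over $\mathcal U$ is therefore nonincreasing and right continuous, and $\hat u=U(T)$. Define its increments
$$\Lambda_j=U(T+jk^{-2})-U(T+(j+1)k^{-2}).$$

**Lemma 2.** Under B1–B4, there is an integer $L_1$, bounded by a power of $\log n$, with the following property. Put $\bar\Lambda=\sum_{|j|\le L_1}\Lambda_j$ and $\mathcal E=Lk^{23/8}\bar\Lambda$. On $\Omega$ we have $\max_i|\hat u_i-\hat u|\le\bar\Lambda$ and
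$$ck^3\Lambda_0-\mathcal E\ \le\ -S\ \le\ Ck^3\sum_{|j|\le L_1}e^{-c|j|}\Lambda_j+\mathcal E.$$

So the $n$ changes of bandwidth reinforce one another. The next two lemmas measure the increments.

**Lemma 3.** Under B1–B4, uniformly for $|j|\le k^2$,
$$E[\Lambda_j;\Omega]\le Ck^{-3},\qquad E[\Lambda_j^2;\Omega]\le CJk^{-3}.$$

**Lemma 4.** Under B1–B4, if $J\ge k^{-2}$ then $E[\Lambda_0^2;\Omega]\ge cJk^{-3}$.

The kernel is decisive in Lemma 4. Its behavior at $\pm1$ makes $V$ nonconvex at the scale $J_0$, so $U$ jumps even when every bandwidth is allowed. Minkowski's inequality and Lemma 3 give $E[\mathcal E;\Omega]=o(1)$ and $E[\mathcal E^2;\Omega]=o(k^3J)$. Lemmas 2–4 then yield the following.

**Corollary 1.** Under B1–B4, $E[|S|;\Omega]\le C$ and $E[S^2;\Omega]\le Ck^3J$. If $J\ge k^{-2}$, then $E[S^2;\Omega]\asymp k^3J$.

The first moment bound gives the positive results. Let $\hat\lambda^T$ be $\hat\lambda^P$ truncated to $[0,1]$.

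**Theorem 1.** Suppose B1–B4 hold.

a) We have $E\|\hat g-\theta\|^2\asymp\gamma_n^2$, both bounds in (2) hold, and
$$\|\hat\theta_{\hat\lambda^P}-\theta\|=O_p(n^{-1/2}+\delta_n).$$

b) We have $E\|\hat\theta_{\hat\lambda^T}-\theta\|^2\asymp n^{-1}+\delta_n^2$. If $\eta_n\ge n^{-1}$, the same holds for $\hat\lambda^F$.

The second moment gives the main result.

**Theorem 2.** Suppose B1–B4 hold and $\eta_n\ge n^{-1}$. Then
$$E\|\hat\theta_{\hat\lambda^P}-\theta\|^2\asymp\delta_n^2+n^{-3/5}\eta_n+\begin{cases}n^{-3/5-1/(15-10\alpha)},&\text{if }1\le\alpha<5/4,\\[2pt] n^{-1},&\text{if }\alpha\ge5/4.\end{cases}$$
The lower bound also holds for $0\le\eta_n<n^{-1}$.

As an example, suppose the model is correct. Let the user search all bandwidths $m/n$ in the range of B3, which are the nearest neighbor bandwidths of the full design. Then $\eta_n=n^{-4/5}$, and the exact orders of mean squared error are as follows.

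| Estimate | Epanechnikov, $\alpha=1$ | Biweight, $\alpha=2$ |
|---|---|---|
| $\hat g$ alone | $n^{-4/5}$ | $n^{-4/5}$ |
| MRR1 with $\hat\lambda^P$ | $n^{-4/5}$ | $n^{-1}$ |
| MRR1 with $\hat\lambda^F$ or $\hat\lambda^T$ | $n^{-1}$ | $n^{-1}$ |

With the Epanechnikov kernel, $\hat\lambda^P$ loses the whole gain in rate from having a correct model. On the coarser grid $\eta_n=n^{-1/10}$ it gives $n^{-7/10}$ for either kernel, which is worse than both fits being mixed.

The final theorem states the effect without reference to mixing. Let
$$\Gamma=\sum_i(Y_i-\hat g^{(i)})^2-\min_{\mathcal U}V$$
be the correction that nested cross validation makes to the minimized PRESS.

**Theorem 3.** Under B1–B4, $E|\Gamma|=O(1)$. If $J\ge n^{-2/5}$, then $E\Gamma^2\asymp n^{3/5}J$. In particular, $\operatorname{Var}\Gamma\asymp n^{2/5}$ for the Epanechnikov kernel whenever $0\le\eta_n\le n^{-1/5}$.

### Comments

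Starnes attributes the weakness of PRESS to the size of $\|\hat g^{(i)}-\hat g\|$. Here that quantity obeys (2) for every kernel and grid considered, and the conclusion of Theorem 3.B.2 survives. Yet under a correct model the mean squared error ranges from $n^{-1}$ to $n^{-7/10}$. It is governed by rare samples in which two bandwidths nearly tie.

It is known that near ties can damage cross validation. See Breiman (1996) on unstable selection, and Kearns and Ron (1999) and Nachum, Urbanke and Weinberger (2026) on majority rules. Tibshirani and Rosset (2019) and Mikkelsen and Hansen (2018) study the mean optimism caused by tuning and by discontinuities. Pintelas (2027) obtains variance laws for cross validation with the penalty fixed in advance.

For bandwidth selection, the circular Fourier setting follows Rice (1984). The relative fluctuation $n^{-1/10}$ of the selected bandwidth is due to Härdle, Hall and Marron (1988). Hall and Marron (1991) study multiple local minima of the criterion in density estimation. The idea behind Lemma 4 comes from Sinai (1992) and Bertoin (1998): the minimizer of a parabola plus integrated Brownian motion moves by jumps under a linear tilt. Their theorems are not used below. To our knowledge, the orders in Theorems 2 and 3 and the threshold $5/4$ are new.

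The results concern B1–B4 only. Boundaries, nonnormal errors and kernels with $\alpha<1$ are not treated.

## Appendix

### Preliminaries

A dot denotes the right derivative in $u$. All functions differentiated are Lipschitz in $u$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Put
$$N=k^4,\qquad\varrho(u,v)=|u-v|^\beta+k^{-2}.$$
Note that $n=Nk$, $J_0^{1-\beta}=k^{-1/2}$, $J_0\ge k^{-5/2}$ and $J_0^\beta\ge k^{-2}$.

**The event $\Omega$.** A polynomial $X$ of degree at most two in normal variables satisfies $\|X\|_r\le(r-1)\|X\|_2$ for $r\ge2$ (Janson 1997, Theorem 5.10). Hence $|X|\le\|X\|_2\log^2n$ except with probability smaller than every power of $n^{-1}$. If $EX=0$, the case $r=4$ and the Paley–Zygmund inequality give
$$P(X\le-\|X\|_2/36)\ge36^{-2}. \tag{A1}$$

We use finitely many families of such polynomials, indexed by $i$ and by $u,v\in[a,b]$. Between consecutive points of $N^{-1}\mathbb Z$, their coefficients are Hölder in $u,v$, with a fixed exponent and a constant polynomial in $n$. A union bound over a net of polynomial size therefore turns the $L^2$ bounds below into uniform bounds, at the cost of a factor $2\log^2n$. Let $\Omega$ be the event on which these uniform bounds and (A11) hold.

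**The weights.** By symmetry of the design, $G(u)=W_uY$ for a symmetric circulant matrix with entries $w_{ij}=w_u(i-j)$. Here $w_u(0)=0$. For $m\ne0$, the weights $w_u(m)$ are proportional to $K(m/(uN))$ and sum to one.

Put $K_u(x)=K(x/u)/u$. Both $K_u$ and $\dot K_u$ have bounded variation, so their Riemann sums have error $O(N^{-1})$. Thus, for $0<|m|\le bN$,
$$w_u(m)=N^{-1}K_u(m/N)+O(N^{-2}),\qquad\dot w_u(m)=N^{-1}\dot K_u(m/N)+O(N^{-2}).$$

Let $s=|u-v|$. Bounded variation gives $\int|\dot K_u-\dot K_v|\le Cs$. Treating separately the points within $2s$ of the support's endpoints gives
$$\int(\dot K_u-\dot K_v)^2\le Cs^{2\alpha-1}+Cs^2\int_s^bx^{2\alpha-4}\,dx\le Cs^{2\beta}.$$
Taking Riemann sums again, we obtain the operator and Frobenius norm bounds
$$\begin{gathered}\|W\|_{op}+\|\dot W\|_{op}\le C,\qquad\|W\|_F+\|\dot W\|_F\le C\sqrt k,\\ \|\dot W_u-\dot W_v\|_{op}\le C(|u-v|+k^{-4}),\qquad\|\dot W_u-\dot W_v\|_F\le C\sqrt k\,\varrho(u,v).\end{gathered} \tag{A2}$$

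Let $\mu_l(u)$ be the eigenvalue of $W_u$ at frequency $l$. For fixed $l$,
$$k^2(1-\mu_l(u))=b_l(u)+O(k^{-4}),\qquad b_l(u)=k^2\int K(y)\{1-\cos(2\pi luy/k)\}\,dy,$$
and the same holds for the first derivatives. So the entries of $(I-W)\theta$ and $\dot W\theta$ are $O(k^{-2})$, and those of $\dot W(I-W)\theta$ are $O(k^{-4})$. With $e_i=G_i-\theta(x_i)$, it follows that
$$\|e_i\|_2+\|\dot G_i\|_2\le Ck^{-2},\qquad\|\dot G_i(u)-\dot G_i(v)\|_2\le Ck^{-2}\varrho(u,v). \tag{A3}$$

For frequencies in the range of $\Pi$, we have $\mu_l=\int K(y)\cos(2\pi luy/k)\,dy+O(k^{-4})$, again with the corresponding formula for the derivative. There $2\pi|l|u/k$ lies in $[\pi a/(4b),\pi/2]$. Hence $\mu_l$, $1-\mu_l$ and $-\dot\mu_l$ are all at least $c$.

Since $\Pi\theta=0$ and $\Pi$ commutes with $W$, we have $V=V^0+Tq$, where
$$V^0=|(I-W)(I-\Pi)Y|^2,\qquad q=|(I-W)\Pi\epsilon|^2/T.$$
The function $q$ is a convex combination of the functions $(1-\mu_l)^2$ at these frequencies. Therefore
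$$c\le\dot q\le C,\qquad|\dot q(u)-\dot q(v)|\le C(|u-v|+k^{-4}). \tag{A4}$$

**The criterion.** Write $V=Y^\top QY$ with $Q=(I-W)^2$. Then $EV=n+\|W\|_F^2+|(I-W)\theta|^2$. If $\theta_{[l]}$ are the Fourier coefficients of $\theta$, this gives
$$E\dot V=kF_n'+O(k^{-3}),\qquad F_n(u)=u^{-1}\int K^2+\sum_l|\theta_{[l]}|^2b_l(u)^2.$$
We have $F_n\to F$ in $C^2[a,b]$. So $0<c_F\le F_n''\le C$, and the minimizer $u_n$ of $F_n$ stays away from $a$ and $b$.

Since $\dot Q=-2\dot W(I-W)$, the Frobenius bounds for $\dot W$ in (A2) also hold for $\dot Q$. Moreover $|\dot Q\theta|\le Ck^{-3/2}$. Thus $\tilde V=V-EV$ satisfies
$$\|\dot{\tilde V}(u)\|_2\le C\sqrt k,\qquad\|\dot{\tilde V}(u)-\dot{\tilde V}(v)\|_2\le C\sqrt k\,\varrho(u,v). \tag{A5}$$

Define the $\mathcal F$-measurable process $\xi=\dot\Phi_\nu-kF_n'$, so that
$$\dot\Phi_t=kF_n'+\xi+(t-\nu)\dot q. \tag{A6}$$
We have $\xi=\dot{\tilde V}-(T-\nu)\dot q+O(k^{-3})$. Hence $\xi$ satisfies the bounds (A5) in every fixed $L^r$, and uniformly on $\Omega$ up to a factor $L$.

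On $\Omega$, let $|t-\nu|\le\sqrt k\log^3n$. This range includes $[T-2,T+2]$. By (A6), $\dot\Phi_t$ has the sign of $u-u_n$ when $|u-u_n|>Lk^{-1/2}$. As $\eta_n\le k^{-1/2}$, it follows that $|U(t)-u_n|\le Lk^{-1/2}$.

In this window, the last two terms of (A6) differ from their values at $u_n$ by $O(Lk^{1/4})$. By minimality, $\dot\Phi_t$ takes a nonnegative value and a nonpositive value within $k^{-1/2}$ of $U(t)$. Therefore
$$\big|kF_n'(U(t))+\xi(u_n)+(t-\nu)\dot q(u_n)\big|\le C\sqrt k. \tag{A7}$$

**The deleted criterion.** Let $R_j=Y_j-G_j=\epsilon_j-e_j$. Put
$$v_u=\sum_mm^2w_u(m)\asymp N^2,\qquad c_{ijl}=w_{lj}\{1+(i-j)(l-j)/v_u\},$$
with differences taken around the circle. The line fitted around $x_j$ without observation $j$ has the value $\sum_lc_{ijl}Y_l$ at $x_i$. By the deletion formula for weighted least squares, removing observation $i$ as well changes $R_j$ to $R_j+\tilde w_{ij}(\epsilon_i+\zeta_{ij})$, where
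$$\tilde w_{ij}=\frac{w_{ij}}{1-c_{iji}},\qquad\zeta_{ij}=\theta(x_i)-\sum_lc_{ijl}Y_l.$$
Hence
$$V_i-V=-R_i^2+2\sum_j\tilde w_{ij}R_j(\epsilon_i+\zeta_{ij})+\sum_j\tilde w_{ij}^2(\epsilon_i+\zeta_{ij})^2.$$

Only indices with $|i-j|,|l-j|\le bN$ contribute. There $c_{ijl}$ and $\dot c_{ijl}$ are $O(N^{-1})$, and $\sum_lc_{ijl}=1$. So $\zeta_{ij}$ and its derivative have mean $O(k^{-1})$ and standard deviation $O(k^{-2})$. The following $L^2$ bounds hold for each expression and for its derivative.

- The last sum, and the error from replacing $\tilde w$ by $w$ in the middle sum, are $O(N^{-1})$.
- The sums $\sum_jw_{ij}e_j\zeta_{ij}$ and $\sum_jw_{ij}\epsilon_jE\zeta_{ij}$ are $O(k^{-3})$.
- The form $\sum_{j,l}w_{ij}c_{ijl}\epsilon_j\epsilon_l$ has zero diagonal and $O(N^2)$ coefficients of size $O(N^{-2})$, so it is $O(N^{-1})$.

What remains is $-R_i^2+2\epsilon_i[W(I-W)Y]_i$, whose derivative is $4\epsilon_i[\dot W(I-W)Y]_i-2e_i\dot G_i$. The diagonal entries of $\dot W(I-W)$ are $O(N^{-1})$. Thus, on $\Omega$,
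$$\dot V_i-\dot V=4k^{-2}\epsilon_iB_i(u)+O(Lk^{-3}),\qquad B_i(u)=k^2\sum_{l\ne i}[\dot W(I-W)]_{il}\,\epsilon_l. \tag{A8}$$
By (A2), $\|B_i(u)\|_2\le C$ and $\|B_i(u)-B_i(v)\|_2\le C\varrho(u,v)$. In particular, the sign argument used for $U(t)$ gives $\max_i|\hat u_i-u_n|\le Lk^{-1/2}$ on $\Omega$.

### Proof of Lemma 1

Work on $\Omega$. The variable $|W\epsilon|^2$ has mean $O(k)$ and standard deviation $O(\sqrt k)$, so $|G(u_n)-\theta|^2\le Ck$. Also $|\Pi G(u_n)|^2\ge cT\ge ck$. The usual deletion identities give
$$\hat g(x_i)-G_i(\hat u)=O(k^{-4})R_i(\hat u),\qquad\hat f(x_i)-\hat f^{(i)}=\frac p{n-p}(Y_i-\hat f(x_i)). \tag{A9}$$

By (A3), the vectors $\hat g$, $G(\hat u)$ and $(\hat g^{(i)})_i$ differ from $G(u_n)$ by $O(Lk^{-5/2})$ in each coordinate, and so by $O(L)$ in norm. Further, $|\hat f-\theta|^2\le L+n\delta_n^2\le2k$ and $\Pi\hat f=\Pi\theta=0$. Thus $D$, $D^F$, $|\hat g-\theta|^2$, $|\hat g-\hat f|^2$ and $|\Pi(\hat g-\hat f)|^2$ all have exact order $k$.

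Now $\hat\theta_\lambda-\theta=\hat f-\theta+(1-\lambda)(\hat g-\hat f)$. Applying $\Pi$ gives $|\hat\theta_\lambda-\theta|\ge c\sqrt k\,|1-\lambda|$. The triangle inequality then gives both sides of the stated equivalence.

Let $\varphi_i=\hat f^{(i)}-\theta(x_i)$, so that $M=(\epsilon-\varphi)^\top(e-\varphi)$. In $L^4$, the norm $|\varphi|$ is $O(1+\sqrt n\delta_n)=O(\sqrt k)$, and $|e|$ and $|\dot e|$ are $O(\sqrt k)$. Each of these three vectors is affine in $\epsilon$, with a matrix of zero diagonal. Its inner product with $\epsilon$ therefore has $L^2$ norm $O(\sqrt k)$. Hence
$$\|M(u)\|_2+\|\dot M(u)\|_2\le C\sqrt k(1+\sqrt n\delta_n).$$
On $\Omega$ it follows that $|M(\hat u)-M(u_n)|\le L(1+\sqrt n\delta_n)$. This proves the moment bound. ∎

### Proof of Lemma 2

Put $A_i=k^2\dot G_i(u_n)$, $B_i=B_i(u_n)$, $X_i=\epsilon_iB_i$ and $\tau_i=4k^{-2}X_i/\dot q(u_n)$. On $\Omega$, in the window $|u-u_n|\le Lk^{-1/2}$, (A3), (A4) and (A8) give
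$$\dot V_i-\dot V=\tau_i\dot q+O(Lk^{-9/4}),\qquad\dot G_i=k^{-2}A_i+O(Lk^{-9/4}).$$
For a suitable $\Delta=Lk^{-9/4}$, the function $V_i-\Phi_{T+\tau_i-\Delta}$ is therefore strictly increasing on the window, and $V_i-\Phi_{T+\tau_i+\Delta}$ is strictly decreasing. All the minimizers involved lie in the window. Adding a strictly increasing function cannot move a minimizer to the right, so
$$U(T+\tau_i+\Delta)\le\hat u_i\le U(T+\tau_i-\Delta). \tag{A10}$$
Choose $L_1$ so that $|\tau_i|+\Delta\le L_1k^{-2}$ on $\Omega$. Then $|\hat u_i-\hat u|\le\bar\Lambda$.

Next we average over $i$. The error $\epsilon_i$ is independent of the normal pair $(A_i,B_i)$. Both members have bounded second moments, $EB_i=0$, and
$$\operatorname{Cov}(A_i,B_i)=k^{-1}\sum_l\dot\mu_l^2(1-\mu_l)\ge c.$$
The inequality holds because every term is nonnegative and $\nu$ of them exceed a constant. Hence $\operatorname{Var}B_i\asymp1$, and $E[A_i\mid B_i]=EA_i+\rho B_i$ with $\rho\asymp1$.

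Let $\chi(x,z)=1\{0<z\le x\}-1\{x<z\le0\}$. Changing the signs of both $\epsilon_i$ and $B_i$ shows that $E\epsilon_i\chi(X_i,z)=0$. Thus
$$E\,\epsilon_iA_i\chi(X_i,z)=\rho E[X_1;X_1\ge|z|]=:\kappa(z).$$
The function $\kappa$ is bounded below by a positive constant on each bounded set, and $\kappa(z)\le Ce^{-c|z|}$.

We claim that, outside an event of probability smaller than every power of $n^{-1}$, uniformly in $z$,
$$\frac1n\sum_i\epsilon_iA_i\chi(X_i,z)=\kappa(z)+O(Lk^{-1/2}),\qquad\frac1n\sum_i1\{X_i\le z\}=P(X_1\le z)+O(Lk^{-1/2}). \tag{A11}$$
Each summand depends only on errors within $2bN$ positions of $i$. Cut the circle into an even number of arcs with between $5bN$ and $10bN$ points each. The sums over even arcs are independent, as are those over odd arcs. Truncate $\epsilon_iA_i$ at $\pm\log^3n$, which has negligible effect. Hoeffding's inequality over the $O(k)$ arcs then gives (A11) for fixed $z$.

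For uniformity, split $\epsilon_iA_i$ into positive and negative parts. Each resulting average is monotone in $z$ on each half line, with a bounded continuous mean. A union bound over $O(n)$ points, between which the mean changes by at most $1/n$, proves the claim.

As $X_1$ is a product of independent normal variables, $\sup_zP(|X_1-z|\le s)\le C\sqrt s$. By (A11), any interval of length $2\Delta$ therefore contains at most $nLk^{-1/8}$ of the $\tau_i$. Let $\omega=-dU$. Integrating this count against $\omega$ and using (A10) gives
$$\sum_i|\hat u_i-U(T+\tau_i)|\le nLk^{-1/8}\bar\Lambda.$$
Since $Y_i-\hat f^{(i)}=\epsilon_i+O(Lk^{-2})$, we obtain
$$S=k^{-2}\sum_i\epsilon_iA_i\{U(T+\tau_i)-U(T)\}+O(Lk^{23/8}\bar\Lambda).$$

The expression in braces equals $-\int\chi(\tau_i,t-T)\,\omega(dt)$. Apply (A11) inside the integral, over the range of $t$ that defines $\bar\Lambda$. This gives
$$-S=k^3\int\kappa\big(k^2\dot q(u_n)(t-T)/4\big)\,\omega(dt)+O(Lk^{23/8}\bar\Lambda).$$
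The bounds on $\kappa$ and $\dot q$ finish the proof. ∎

### Proof of Lemma 3

For $u\in[a,b]$, let $\ell(u)$ be the larger of $J$ and the supremum of those $s>0$ for which
$$\int_{[a,b]\cap[u-s,u+s]}|\xi(v)-\xi(u)|\,dv\ge c_Fks^2/8.$$
This variable is $\mathcal F$-measurable. For $s\ge J$, the integral has $L^{15}$ norm at most
$$C\sqrt k\,s^{1+\beta}=Cks^2(J_0/s)^{1-\beta}.$$
The integral increases with $s$, and $1-\beta\ge1/5$. By Markov's inequality, the defining inequality holds for some $s\in(2^mJ,2^{m+1}J]$ with probability at most $C2^{-3m}$. Hence $\|\ell(u)\|_2\le CJ$.

Put $t_1=T+jk^{-2}$, $t_2=t_1+k^{-2}$, $y=U(t_1)$, $x=U(t_2)$ and $\Lambda=y-x$. We claim that on $\Omega$,
$$\Lambda\le12\,\ell(u)\quad\text{for all }u\in(x,y). \tag{A12}$$
We may assume $\Lambda>12J$. Choose $s\in[\Lambda/4,\Lambda/3]$, a multiple of $\eta_n$ if $\eta_n>0$. Comparing $y$ with $y-s$, and $x$ with $x+s$, gives
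$$\int_0^s\{\dot\Phi_{t_1}(y-s+v)-\dot\Phi_{t_2}(x+v)\}\,dv\le0.$$
By (A4) and (A6), the integrand is at least
$$\tfrac23c_Fk\Lambda-L\sqrt k\,\Lambda-Ck^{-2}+\xi(y-s+v)-\xi(x+v).$$
Since $k\Lambda\ge k^{-3/2}$, the first three terms total at least $c_Fk\Lambda/2$. Thus $\int_x^y|\xi(v)-\xi(u)|\,dv\ge c_Fk\Lambda^2/8$. So $\Lambda\le\ell(u)$, which proves (A12).

Fix $u$ and put $\Xi=1+|\xi(u_n)|/\sqrt k$. On $\Omega$, the event $x<u<y$ imposes two restrictions on $T$. First, by monotonicity of $U$, it confines $T$ to an $\mathcal F$-measurable interval of length $k^{-2}$. Second, (A7) at $t_1$ and $t_2$ gives
$$1+\sqrt k|u-u_n|\le C\,\Xi\,(1+|T-\nu|/\sqrt k).$$
The $\chi^2_\nu$ density is at most $Ck^{-1/2}(1+|t-\nu|/\sqrt k)^{-2}$. Given $\mathcal F$, the two restrictions therefore have joint probability at most
$$Ck^{-5/2}\,\Xi^2(1+\sqrt k|u-u_n|)^{-2}.$$
For $r=1,2$, write $\Lambda^r=\int1\{x<u<y\}\Lambda^{r-1}du$. By (A12) and $\|\Xi\|_4\le C$,
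$$E[\Lambda^r;\Omega]\le Ck^{-5/2}\int_a^b\frac{E[\ell(u)^{r-1}\Xi^2]}{(1+\sqrt k|u-u_n|)^2}\,du\le CJ^{r-1}k^{-3}.\qquad∎$$

### Proof of Lemma 4

Let $\mathcal I=[\nu-H\sqrt k,\nu+H\sqrt k]$, with the constant $H$ chosen below. Within distance one of $\mathcal I$, the density of $T$ is at least $c_Hk^{-1/2}$. Also $\Lambda_0=\omega((T,T+k^{-2}])$, and $\omega=-dU$ is independent of $T$. Hence
$$E\Lambda_0^2\ge c_Hk^{-5/2}\,E\sum_{t\in\mathcal I}\omega(\{t\})^2. \tag{A13}$$

Call $u$ *$\ell$-skipped* if it lies in an open interval of length $\ell$ that contains no value $U(t)$ with $t\in\mathcal I$. We show below that there are $\ell\ge cJ$ and an absolute constant $\pi_0>0$ with this property: for every fixed $H$ and large $n$, almost every $u$ with $|u-u_n|\le k^{-1/2}$ is $\ell$-skipped with probability at least $\pi_0$.

Grant this for now. By (A7) and Chebyshev's inequality, we can fix $H$ so that, with probability at least $1-\pi_0/2$,
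$$U(\nu+H\sqrt k)<u_n-k^{-1/2}\quad\text{and}\quad U(\nu-H\sqrt k)>u_n+k^{-1/2}.$$
On this event, each $\ell$-skipped point within $k^{-1/2}$ of $u_n$ lies in a jump interval $(U(t),U(t-))$ of length at least $\ell$, with $t\in\mathcal I$. The sum in (A13) is then at least $\ell$ times the Lebesgue measure of these points. By Fubini's theorem its mean is at least $\pi_0\ell k^{-1/2}$. So $E\Lambda_0^2\ge cJk^{-3}$. Since $\Lambda_0\le b-a$, removing $\Omega^c$ has negligible effect.

It remains to produce the skipped intervals. Let $\varepsilon_1\in(0,1)$ be a small constant. If $\eta_n\ge\varepsilon_1J_0$, take $\ell=\eta_n$. Every point off the grid is then skipped.

Otherwise $J=J_0\ge k^{-2}$, which forces $\beta=\alpha-\frac12\le\frac34$. Choose $s\in[\varepsilon_1J_0,2\varepsilon_1J_0]$, a multiple of $\eta_n$ if $\eta_n>0$. Write
$$\nabla f(v)=f(v+s)-2f(v)+f(v-s),\qquad Z=\nabla\tilde V.$$
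For large $n$, the constants in the rest of the proof do not depend on $\varepsilon_1$ or $H$.

On $\Omega$, any $v=U(t)$ with $t\in\mathcal I$ satisfies $\nabla\Phi_t(v)\ge0$. Now $\nabla\Phi_t=Z+\nabla EV+(t-T)\nabla q$, and the last two terms total at most $C_2ks^2$. So every such $v$ satisfies
$$Z(v)\ge-C_2ks^2. \tag{A14}$$

To bound the size of $Z$ from below, consider the lags $m$ with $v+s/4\le m/N\le v+s/2$. There are at least $cNs$ of them. At each, $w_v(m)=w_{v-s}(m)=0$, while $w_{v+s}(m)\ge cs^\alpha/N$. Therefore
$$\|\nabla W\|_F^2\ge cks^{2\alpha+1}=cks^{2+2\beta}.$$
The derivative of $W^2$ is $2W\dot W$, so the operator norm bounds in (A2) give $\|\nabla(W^2)\|_F\le C\sqrt k\,s^2$. This is of smaller order than $\|\nabla W\|_F$. Since $Q=I-2W+W^2$,
$$\|Z(v)\|_2\ge\sqrt2\,\|\nabla Q\|_F\ge c\sqrt k\,s^{1+\beta}.$$
By (A5), we also have $\|\dot Z(v)\|_2\le C\sqrt k\,s^\beta$.

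Set $\pi_0=36^{-2}/3$. By (A1), there is $c_3>0$ with $P(Z(u)\le-2c_3\sqrt k\,s^{1+\beta})\ge3\pi_0$. For a small constant $\varepsilon_2$, Markov's inequality gives
$$P\Big(\int_{|v-u|\le\varepsilon_2s}|\dot Z(v)|\,dv>c_3\sqrt k\,s^{1+\beta}\Big)\le\pi_0.$$
Thus, with probability at least $2\pi_0$, every $v$ within $\varepsilon_2s$ of $u$ has
$$Z(v)\le-c_3\sqrt k\,s^{1+\beta}=-c_3(J_0/s)^{1-\beta}ks^2.$$
Fix $\varepsilon_1$ so small that this contradicts (A14). Since $P(\Omega^c)\le\pi_0$, the point $u$ is $2\varepsilon_2s$-skipped with probability at least $\pi_0$. ∎

### Proofs of Theorems 1–3

**The contribution of $\Omega^c$.** The losses of $\hat g$ and $\hat\theta_{\hat\lambda^T}$, and also $|\Gamma|$, are at most $n^C(1+|Y|^2)$. By Cauchy–Schwarz, $\Omega^c$ contributes negligibly to their first and second moments.

For $\hat\lambda^P$ we must control the denominator, and here we use $\eta_n\ge n^{-1}$. Take eight nearly equally spaced indices and fix a bandwidth for each. The corresponding fits $G_i$ are independent, with variances of order $k^{-4}$, while $\operatorname{Var}\hat f^{(i)}=O(k^{-5})$. So the eight differences $G_i-\hat f^{(i)}$ have a joint density bounded by $Ck^{16}$. A union bound over $\mathcal U^8$ gives $P(D\le s^2)\le n^Cs^8$ for all $s>0$, whence $ED^{-3}\le n^C$.

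By (1), $|1-\hat\lambda^P|\le C|Y|D^{-1/2}$. Hölder's inequality now bounds the second moment of the loss by a power of $n$, so $\Omega^c$ is again negligible. The same argument applies to $\hat\lambda^F$.

**Theorem 2.** By Lemma 1, on $\Omega$,
$$n\|\hat\theta_{\hat\lambda^P}-\theta\|^2\asymp|\hat f-\theta|^2+k^{-1}(M(\hat u)+S)^2. \tag{A15}$$
We have $E|\hat f-\theta|^2=p+n\delta_n^2$. For any $\varepsilon\in(0,1)$,
$$\varepsilon(S^2/2-M^2)\le(M+S)^2\le2M^2+2S^2.$$
Take $\varepsilon$ small, and apply Lemma 1 and Corollary 1. The expectation of (A15) over $\Omega$ then has exact order
$$1+n\delta_n^2+k^{-1}E[S^2;\Omega]\asymp1+n\delta_n^2+k^2J.$$
When $J<k^{-2}$, this uses only the upper bound in Corollary 1. For $\alpha<5/4$ we have $J_0=n^{-1/(15-10\alpha)}\ge k^{-2}$, and for $\alpha\ge5/4$ we have $J_0\le k^{-2}$. Division by $n$ gives the theorem. The lower bound uses only $\Omega$, so it does not need $\eta_n\ge n^{-1}$.

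**Theorem 1.** The risk of $\hat g$ follows from Lemma 1. The bound in probability follows from (A15) and $S=O_p(1)$. The first bound in (2) follows from (A9). For the second, (A3), (A9) and Lemmas 2 and 3 give
$$\|\hat g^{(i)}-\hat g\|\le O_p(k^{-4})+Lk^{-2}\bar\Lambda=O_p(k^{-4}+Lk^{-5})=O_p(\gamma_n^2).$$
For part b), note that $1-\hat\lambda^F=M(\hat u)/D^F$ and
$$(1-\hat\lambda^T)^2\le2M(\hat u)^2/D^2+2|S|/D.$$
Lemma 1 and $E[|S|;\Omega]\le C$ give both assertions.

**Theorem 3.** On $\Omega$,
$$\Gamma=-\sum_i\{G_i(\hat u_i)-G_i(\hat u)\}\{R_i(\hat u_i)+R_i(\hat u)\}=-2S+O(Lk\bar\Lambda).$$
The remainder is of smaller order than $\mathcal E$, so Corollary 1 gives the result. ∎
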